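\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\plog}{\operatorname{polylog}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{Users with Finite Memory: Near-Optimal Selection and Ranking of Ads and Documents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sorting by click efficiency is optimal when the user's reaction to an ad or a document does not depend on what she has already seen. With unrestricted mutual influence, ranking is hard even to approximate. We study the users in between: those with $d$ hidden states. Each of $N$ entities changes the state by its own known transition matrix, and yields a nonnegative utility that depends on the state. For every fixed $d$, we give a deterministic algorithm that selects and orders the entities to obtain a $1-\eps$ fraction of the optimal expected utility, under any matroid constraint on the displayed set. It takes $N^{O(d^3)}+f(d,\eps)$ operations. If the only constraint is the number of slots, it takes $d^{O(1)}N\log N+f(d,\eps)$ operations, which matches sorting in its dependence on $N$. The error is relative, the matrices are arbitrary, and no probability needs to be bounded away from zero. The function $f$ is very large. Simple reductions show that exact ranking is strongly NP-hard for two states, and that approximation within $N^{1-\delta}$ is NP-hard when $d$ is unbounded.
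\end{abstract}

\section{Introduction}
A search engine chooses which documents and ads to display, and in what order. The user reads the list from the top, and each entity may attract a click or drive her away. Balakrishnan and Kambhampati~\cite{bk} treat documents and ads in a single model, and show that the optimal order is found by sorting on \emph{Click Efficiency (CE)}. Their user has no memory: if she is still browsing, the entities above have no effect on her. Real users come with different intents, become satiated after clicks, and tire of repeated topics. For such mutual influences,~\cite{bk} gives a reduction from independent set and leaves approximation algorithms to future research.

The user in that reduction distinguishes among as many situations as there are entities. Many behavioral effects need much less: one of a few intents, a count of clicks, or a set of topics already covered. This suggests measuring a click model by the number $d$ of states of the user. CE ranking solves the case $d=1$. We ask whether one algorithm can rank near-optimally, at a cost comparable to sorting, for \emph{every} click model with a fixed number of states. We show that one can, provided the parameters are known and the utilities are nonnegative.

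\textbf{Ranking: }The algorithm obtains a $1-\eps$ fraction of the optimum. The user may move back and forth among her states, may never abandon, and may click any number of times. The utility may also come entirely from very rare events, as when clicks are scarce and valuable. An error that is small compared with the largest utility would say nothing in that case, so we need relative error throughout.

\textbf{Selection: }A page has a limited number of slots, an advertiser may offer several formats of which only one can appear, and the number of ads may be capped. These are matroid constraints. The algorithm optimizes the selection and the order jointly, under any matroid.

The contributions are:
\begin{enumerate}
\item A relative-error approximation scheme for selection and ranking, for any fixed number of user states and any matroid (Theorem~\ref{thm-main}).
\item A running time of $d^{O(1)}N\log N+f(d,\eps)$ when only the number of slots is constrained.
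\item An entrywise perturbation bound for products of stochastic matrices that remains informative for arbitrarily small entries (Theorem~\ref{thm-stab}).
\item Reductions showing that, unless $\mathrm{P}=\mathrm{NP}$, the time can be polynomial neither in $1/\eps$ nor in $d$ (Theorem~\ref{thm-hard}).
\end{enumerate}
These results classify the complexity of the problem. The function $f$ is far too large for the algorithm to be deployed as it stands.

Section~\ref{sec-rel} discusses earlier work, and Section~\ref{sec-model} defines the click model. Section~\ref{sec-rank} states the main theorem, whose special cases are listed in Section~\ref{sec-tax}. Section~\ref{sec-prop} develops the properties behind the algorithm. Section~\ref{sec-hard} gives the hardness results. The longer proofs are in the appendix.

\section{Related Work}\label{sec-rel}
Sorting rules for the one-state model appear in~\cite{bk}, in Aggarwal \emph{et al.}~\cite{afmp} and in Kempe and Mahdian~\cite{km}. The latter two also handle a slot limit by dynamic programming. Fotakis \emph{et al.}~\cite{fkt} and Gatti \emph{et al.}~\cite{grsv} study users who remember the identities of the last few ads, so that the number of states grows with $N$.

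In diversity ranking, Agrawal \emph{et al.}~\cite{aghi} and Kleinberg \emph{et al.}~\cite{krt} obtain constant ratios from submodularity. Liu \emph{et al.}~\cite{lcy} optimize novelty metrics exactly when each document serves one intent. These results allow many intents, but need a particular form of influence. We bound the number of states and allow any form, including entities that help each other.

Our problem is one of ordering a matrix product. Kubo \emph{et al.}~\cite{kms} solve it exactly for simultaneously triangularizable $2\times2$ matrices with nonnegative determinants, and prove strong NP-hardness for natural larger classes. The closest approximation schemes come from stochastic optimization. Fu \emph{et al.}~\cite{flx} treat single-use actions on a constant number of states. Their state is observed and can only increase, and their error is measured against the optimum from the best starting state. Segev and Singla~\cite{ss} and Liu \emph{et al.}~\cite{lppss} give efficient schemes for specific ordering and probing problems. We know of no earlier relative-error scheme for hidden states with arbitrary transitions.

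Theorem~\ref{thm-stab} builds on the coin problem of Brody and Verbin~\cite{bv} and Steinberger~\cite{st}. They show that the smallest bias detectable by a branching program of constant width is inverse polylogarithmic in its length. Reducing the width through collisions is their idea. We adapt it to stochastic matrices and to relative error. We also use the standard trimming of dynamic programs~\cite{wo}, and a descent step in the style of Frank and Wolfe~\cite{fw}.

\section{Click Model}\label{sec-model}
The user is in one of $d$ states, which the search engine does not observe. Her initial distribution is a row vector $\alpha$. When she views entity $e$ in state $i$:
\begin{enumerate}
\item She generates expected utility $u_e(i)\ge0$. This may be her click probability times the relevance of a document or the value of an ad.
\item She proceeds to the next entity, in state $j$, with probability $Q_e(i,j)$.
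\item She leaves with the remaining probability $1-\sum_jQ_e(i,j)\ge0$.
\end{enumerate}
A \emph{list} is a sequence $\langle e_1,\dots,e_n\rangle$ of distinct entities. Its expected utility is
\begin{equation}\label{eq-util}
E(U)=\sum_{t=1}^{n}\alpha\,Q_{e_1}\cdots Q_{e_{t-1}}\,u_{e_t}.
\end{equation}
A matroid on the $N$ entities is given by an independence test. A list is \emph{feasible} if its entities form an independent set. Under a \emph{slot limit} $K$, the feasible lists are those of length at most $K$. Appending an entity never lowers $E(U)$, so $K=N$ is the pure ranking problem.

\section{Near-Optimal Ranking}\label{sec-rank}
The problem is the following.

\emph{Given $\alpha$, the pairs $(Q_e,u_e)$ and the matroid, find a feasible list that maximizes Equation~\ref{eq-util}.}

We count arithmetic operations, comparisons and independence tests. On rational input, all numbers used have polynomial length for fixed $d$ and $\eps$.

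\begin{thm}[Approximation Scheme]\label{thm-main}
There are a computable function $f$ and a deterministic algorithm which, for a $d$-state user with nonnegative utilities, any matroid and any $\eps\in(0,1)$, finds a feasible list with at least $1-\eps$ times the optimal expected utility. It uses $N^{O(d^3)}+f(d,\eps)$ operations. For a slot limit, of any size, it uses $d^{O(1)}N\log N+f(d,\eps)$ operations.
\end{thm}
\noindent\emph{Proof Sketch:} Any $n$ entities can be rounded to $\plog n$ types. Dynamic programming over the counts of these types takes quasi-polynomial time, which is too slow for $n=N$. We therefore cut an optimal list into $\plog N$ pieces and round the pieces. They have only $(\log\log N)^{O(1)}$ types, few enough to guess. We then build pieces of the guessed types from the available entities. A deletion argument leaves slack in the matroid constraint, and a local search stays within that slack. Finally the dynamic program orders the pieces. The complete proof is in Appendix~\ref{app-main}. $\Box$

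\section{Ranking Taxonomy}\label{sec-tax}
Particular matrices and matroids give the following problems. They can be combined, and the numbers of states then multiply.

\medskip\noindent\textbf{Independent Entities: }Take $d=1$, $Q_e=1-C(e)-\gamma(e)$ and $u_e=U(e)C(e)$, with click probability $C$, abandonment probability $\gamma$ and utility $U$. This is the model of~\cite{bk}.

\medskip\noindent\textbf{Several Intents: }Diagonal matrices describe a population of $d$ types of users, each with its own click, abandonment and relevance parameters for every entity.

\medskip\noindent\textbf{Satiation and Diversity: }The state may record the number of clicks up to a fixed cap, whether the last click was disappointing, or which of a fixed set of topics have been covered. All three parameters of an entity may depend on this record in any way.

\medskip\noindent\textbf{Whole Pages: }Treat each format of each document or ad as an entity. Allow one format of each, at most $K'$ ads, and at most $K$ entities in all. This is a laminar matroid.

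\medskip\noindent\textbf{Ordering for Optimal Stopping: }Given independent nonnegative random variables of finite support, create an entity for each variable $H$ and threshold $h$, with $Q=\Pr[H<h]$ and $u=\E[H\mathbf 1_{H\ge h}]$. Allow one threshold per variable. The case $d=1$ of Theorem~\ref{thm-main} then gives an efficient scheme for the ordering problem of~\cite{lppss,ss}, with a worse dependence on $\eps$.

\section{Properties of Finite-State Users}\label{sec-prop}
In this section and the appendix, constants hidden in $O(\cdot)$ and $\plog$ may depend computably on $d$ and $\eps$, except in the running times claimed in Theorem~\ref{thm-main}. Logarithms are to base two. Inequalities, absolute values, minima and maxima of matrices are entrywise.

\subsection{Matrix Form and Short Walks}\label{sec-form}
Add a start state $s$ and two absorbing states $\top$ and $\bot$, for a total of $w=d+3$. Let $u_{\max}$ be the largest $u_e(i)$, assumed positive, and let $\lambda=\eps/N$. For original states $i,j$ put
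\[
M_e(i,j)=(1-\lambda)Q_e(i,j),\qquad M_e(i,\top)=\lambda u_e(i)/u_{\max},
\]
and send the remaining probability to $\bot$. Row $s$ is the $\alpha$-average of these rows. Each $M_e$ is stochastic.

The \emph{value} $V$ of a sequence of matrices is the $(s,\top)$ entry of their product. For a list, $V$ is $\lambda/u_{\max}$ times the sum in Equation~\ref{eq-util} with term $t$ multiplied by $(1-\lambda)^{t-1}\in[1-\eps,1]$. So it suffices to approximate $\OPT$, the largest value of a feasible list.

Let $B_1,\dots,B_n$ be $w\times w$ matrices with entries in $[0,1]$. A \emph{skeleton} from $i$ to $j$ is a walk $i=i_0,\dots,i_k=j$, with $k\ge0$, together with times $t_1<\dots<t_k$. Its weight is $\prod_lB_{t_l}(i_{l-1},i_l)$. Let $Z_B(i,j)$ be the largest such weight. Removing a cycle does not lower the weight, so the maximum is attained by a simple path, which has fewer than $w$ edges. Put $\kappa_n=(wn)^w$.

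The \emph{closure} $G$ of a matrix $A$ with entries in $[0,1]$ has as $G(i,j)$ the largest product of entries of $A$ along a walk from $i$ to $j$. Thus $G(i,i)=1$, $A\le G$, and $G(i,j)G(j,k)\le G(i,k)$.

For a multiset $\J$ of stochastic matrices, let $\opt(\J)$ be the largest value of a sequence of distinct members, with no further constraint. The \emph{scale} $A_\J(i,j)$ is the $w$-th largest $(i,j)$ entry among the members, or zero if $|\J|<w$. Its closure is $G_\J$. A member $P$ is \emph{exceptional} unless $P\le A_\J$. There are fewer than $w^3$ exceptional members.

\begin{lemma}[Short Walks]\label{lem-short}
(a) The product of at most $n$ substochastic matrices $P_t$ is at most $\kappa_nZ_P$. If all $P_t\le A$, it is therefore at most $\kappa_nG$, where $G$ is the closure of $A$.

(b) Consider a walk from $s$ to $\top$ in which each edge is weighted by the corresponding entry of $G_\J$ or of a member of $\J$, no member being used twice. Some sequence of fewer than $w$ distinct members has value at least the weight of this walk.
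\end{lemma}
\begin{proof}
(a) Every trajectory from $i$ to $j$ contains a simple skeleton, obtained by removing cycles. There are at most $\kappa_n$ of these. The probability of making the transitions of a given skeleton at its given times is at most its weight.

(b) Assume the weight is positive. Expand the $G_\J$-edges into $A_\J$-edges and remove cycles, leaving fewer than $w$ edges. For each $A_\J$-edge, $w$ members have an entry at least as large. Hence we can assign unused members to these edges one at a time. Arrange the members in the order of the path.
\end{proof}

\subsection{Stability}
Changing every entry of $n$ nonnegative matrices by a factor $1\pm\eta$ can change their product by $(1\pm\eta)^n$. If the matrices are stochastic both before and after the change, the effect is much smaller.

\begin{thm}[Stability]\label{thm-stab}
For each $w$ there is a constant $c$ with the following property. Let $\delta,\zeta\in(0,\frac12]$, $\eta\le\delta/(c\log^w(n/\zeta))$ and $\theta\le\zeta/(cn^{2w+1})$. Let $(P_t)$ and $(P'_t)$ be sequences of $w\times w$ stochastic matrices, of the same length at most $n$, such that
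\[
P_t\le B_t\le1,\qquad |P'_t-P_t|\le\eta P_t+\theta B_t .
\]
Then their products satisfy $|\Pi'-\Pi|\le\delta\Pi+\zeta Z_B$.
\end{thm}
\noindent\emph{Proof Sketch:} The derivative of an entry of the product is controlled by the total variation of a martingale. An induction on the number of states bounds this variation up to an additive error. Only a bounded number of rare transitions matter, and conditioning on them makes the error proportional to $Z_B$. See Appendix~\ref{app-stab}. $\Box$

\medskip
To apply the theorem, take a matrix $B\ge0$ and cut each interval $[0,B(i,j)]$ at the points $\theta(1+\eta)^kB(i,j)$, $k\ge0$. This divides the matrices between $0$ and $B$ into $O(\eta^{-1}\log(2/\theta))^{w^2}$ sets, the \emph{$(\eta,\theta)$-cells below $B$}. Any $P,P'$ in the same cell satisfy $|P'-P|\le\eta P+\theta B$.

\subsection{Ordering, Deleting and Building}
\begin{lemma}[Small Instances]\label{lem-small}
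For a multiset $\J$ of $n$ stochastic matrices, a sequence of distinct members with value at least $(1-\eps)\opt(\J)$ can be found in $2^{\plog n}$ operations.
\end{lemma}
\begin{proof}
Take $\eta,\theta$ from Theorem~\ref{thm-stab} with $\delta=\zeta=\eps$. Replace the members in each cell below $A_\J$ by copies of one of them. Including the exceptional members, $\plog n$ types remain. By the theorem with $B_t=\max(P_t,A_\J)$ and Lemma~\ref{lem-short}(b), every value changes by at most $2\eps\opt(\J)$.

Process the $2^{\plog n}$ vectors of type counts in order of their sums, keeping some sequences for each. The candidates for a vector are the one-member extensions of sequences already kept. A candidate has a distribution $x$, which is row $s$ of its product. Let $\hat x(j)$ be the largest $x(j)$ among the candidates for this vector. Keep one candidate for each value of $(\lfloor wn\,x(j)/(\eps\hat x(j))\rfloor)_j$, omitting coordinates with $\hat x(j)=0$. This keeps $n^{O(1)}$ sequences.

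Fix a continuation that uses the remaining members, and let $v$ be column $\top$ of its product. It may follow any of the candidates, so each $\hat x(j)v(j)$ is at most the rounded optimum. Exchanging a candidate for its kept representative therefore loses at most $\eps/n$ times that optimum. After at most $n$ exchanges an optimal sequence becomes a kept one. The best kept sequence thus loses $O(\eps)\opt(\J)$, with an absolute constant, and we rescale $\eps$.
\end{proof}

A single deletion can destroy the value of a list, since the deleted entity may prepare the user for everything below it. Even so, some part of every long list is dispensable.

\begin{lemma}[Deletion]\label{lem-del}
For $\eta\in(0,\frac12]$ there is an integer $D=(1/\eta)^{O(1)}$ such that every sequence $\J$ of $D$ stochastic matrices has a nonempty run of consecutive members whose deletion lowers the value by at most $\eta\opt(\J)$.
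\end{lemma}
\begin{proof}
Write $\kappa=\kappa_D$, $G=G_\J$ and $\theta=\eta/(2w^2\kappa^3)$. For $0\le t\le D$, let $H_t$ be the product of the longest run of non-exceptional members ending at position $t$; an empty product is the identity. Then $H_t\le\kappa G$. Label $t$ by the number of exceptional members among the first $t$, and by the $(\eta/2,\theta)$-cell of $H_t$ below $\kappa G$. The number of labels is $w^3\,O(\eta^{-1}\log(D/\eta))^{w^2}$. This is at most $D$ for $D=\lceil(c'/\eta)^{2w^2}\rceil$ with $c'=c'(w)$ large.

So two positions $a<b$ share a label. The value has the form $xH_bv$, where $x$ comes from the members before the run and $v$ from those after $b$. Deleting members $a+1,\dots,b$ turns it into $xH_av$. The loss is at most $\frac\eta2xH_bv+\theta\kappa\,xGv$. By both parts of Lemma~\ref{lem-short}, $x(i)G(i,j)v(j)\le\kappa^2\opt(\J)$ for all $i,j$, and the bound follows.
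\end{proof}

Next consider an alphabet of $\plog N$ letters. Each letter has a stochastic matrix that is at most $A$, a \emph{load} in $[1/N,1]$, and a nonnegative \emph{price}. Let $G$ be the closure of $A$. A word may repeat letters. Its matrix is the product of their matrices, and its load and price are the sums.

\begin{lemma}[Cheap Words]\label{lem-word}
Let $\eta,\theta\le\frac12$, with $1/\eta\le\plog N$ and $1/\theta\le N^{O(1)}$. In $\plog N$ operations one can compute a family of $\plog N$ words, in compressed form, with the following property. For every word of length at most $N$, with matrix $P$, the family contains a word with no greater price, at most three times the load, and a matrix $P'$ satisfying $|P'-P|\le\eta P+\theta G$.
\end{lemma}
\begin{proof}
Put $h=\lceil\log N\rceil$, $\kappa=\kappa_{2N}$ and $B=\min(1,\kappa G)$. Every word of length at most $2^h$ has matrix at most $B$. Use the cells below $B$ that Theorem~\ref{thm-stab} allows for $n=2N$, $\delta=\eta/(2h)$ and $\zeta=\theta/(2h\kappa^w)$. Group positive loads by powers of $1+1/h$, and give load zero its own group. There are $\plog N$ cells and groups.

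Level $0$ consists of the letters and the empty word. To form level $l$, concatenate all pairs from level $l-1$ and keep a cheapest word for each cell and load group. Store it as two pointers, with its matrix and letter counts. The family is level $h$.

Given a word, pad it with empty words to a sequence of $2^h$ level-$0$ words. Repeatedly concatenate adjacent pairs and replace each result by the word kept for its cell and group. In each round the price does not rise, and the load grows by a factor of at most $1+1/h$. A sequence of copies of $B$ has $Z_B\le\kappa^wG$. So the overall products after successive rounds satisfy $|\Pi_l-\Pi_{l-1}|\le\delta\Pi_{l-1}+\zeta\kappa^wG$. Hence
\[
|\Pi_h-P|\le\big((1+\delta)^h-1\big)P+h(1+\delta)^h\zeta\kappa^wG\le\eta P+\theta G.\qedhere
\]
\end{proof}

\section{Hardness of Ranking with Mutual Influences}\label{sec-hard}
Theorem~\ref{thm-main} gives up exactness and bounds the number of states. Both concessions are necessary.

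\begin{thm}[Hardness]\label{thm-hard}
Consider pure ranking, with no constraint on the displayed set.

(a) For $d=2$ the problem is strongly NP-hard, and has no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$.

(b) For $d=N$ and any fixed $\delta>0$, approximation within a factor $N^{1-\delta}$ is NP-hard, even with diagonal matrices.
\end{thm}
\noindent\emph{Proof Sketch:} Part (a) encodes the scheduling of unreliable jobs on parallel machines, whose hardness is due to Agnetis \emph{et al.}~\cite{adps}. Part (b) is the independent set reduction of~\cite{bk}, written in our model. See Appendix~\ref{app-hard}. $\Box$

\section{Conclusion and Future Work}
The number of user states governs the complexity of ranking. With one state, sorting by CE is optimal. With any fixed number from two upward, exact ranking is hard, but a $1-\eps$ fraction of the optimum can be reached in $O(N\log N)$ operations for fixed $\eps$. The same fraction can be reached in polynomial time under any matroid. With unboundedly many states, no useful approximation is possible in general unless $\mathrm{P}=\mathrm{NP}$.

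Three questions remain. The first is how small $f$ can be made. The second concerns position effects. Our model includes geometric decay, and arbitrary effects in a fixed number of top positions, but not an arbitrary discount at every position. The third concerns pricing. With bids as values per click, the scheme approximately maximizes reported welfare, but its allocation need not be monotone in the bids. We do not know whether a dominant-strategy auction can match it.

\section*{APPENDIX}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A-\arabic{subsection}}
\renewcommand{\theequation}{A-\arabic{equation}}

\subsection{Proof of Theorem~\ref{thm-main}}\label{app-main}
We prove the ratio $1-12\eps$ for $\eps<1/12$, which suffices. We assume that $N$ exceeds a computable bound $N_0(d,\eps)$. Smaller instances are solved by enumeration, which accounts for $f$. A slot limit $K<w$ is removed by adding a position counter to the state and making the user leave after $K$ entities. This gives a pure ranking problem with $O(d^2)$ states. So we may assume that a slot limit is at least $w$.

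\medskip\noindent\textbf{Step 1: Fixing the scale and rounding.}
Let $\pi^*$ be an optimal feasible list. For a slot limit, let $A$ and $\X$ be the scale and the exceptional members of the whole instance. For a general matroid, let them be those of the entities of $\pi^*$. In that case the algorithm tries all $N^{O(w^3)}$ possibilities and returns the best list found, and we analyze the correct one.

Discard every entity outside $\X$ whose matrix is not at most $A$. No entity of $\pi^*$ is discarded. Let $G$ be the closure of $A$. In both cases, Lemma~\ref{lem-short}(b) produces a feasible list, and so gives the following property.
\begin{quote}
(S) A walk from $s$ to $\top$ whose edges are weighted by $G$ or by distinct members of $\X$ has weight at most $\OPT$.
\end{quote}
Use the cells below $A$ that Theorem~\ref{thm-stab} allows for $n=N$ and $\delta=\zeta=\eps$. Give all entities in a cell the matrix of one of them, and call them a \emph{type}. Each member of $\X$ is a type by itself. Let $T=\plog N$ bound the number of types. By the theorem with $B_t=\max(P_t,A)$ and by (S), the value of each feasible list changes by at most $2\eps\OPT$.

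From now on we use the rounded matrices, while $\OPT$ keeps its meaning. Every feasible list has value at most $2\OPT$, and $V(\pi^*)\ge(1-2\eps)\OPT$.

\medskip\noindent\textbf{Step 2: A near-optimal list with slack.}
Take $D$ from Lemma~\ref{lem-del} with $\eta=\eps/T$, and put
\[
\sigma=\frac1{4D},\qquad R=\frac{72\,T^2}{\sigma^2}.
\]
Both $1/\sigma$ and $R$ are integers of size $\plog N$. Let $n^*_\tau$ be the number of entities of type $\tau$ in $\pi^*$. Call $\tau$ \emph{frequent} if $n^*_\tau\ge R$.

Treat the frequent types in turn. Suppose the current list has $q>(1-\sigma)n^*_\tau$ entities of type $\tau$. Then $q\ge D$. Cut the list into $D$ consecutive parts, each with at least $\lfloor q/D\rfloor\ge\sigma n^*_\tau$ of them. Apply Lemma~\ref{lem-del} to the products of the parts. Any arrangement of the parts is feasible, so the deletion loses at most $2\eps\OPT/T$. The final list $\pi^\circ$ has
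\[
V(\pi^\circ)\ge(1-4\eps)\OPT,
\]
and at most $(1-\sigma)n^*_\tau$ entities of each frequent type $\tau$.

Now cut $\pi^\circ$ into \emph{pieces}. Each entity of an infrequent type is a piece, called a \emph{single}. There are fewer than $TR$ singles. Give an entity of frequent type $\tau$ the weight $1/n^*_\tau\le1/R$, and cut the runs between singles greedily into \emph{blocks} of weight at most $1/R$. Two consecutive blocks of a run weigh more than $1/R$ together, and the total weight is at most $T$. Hence there are at most $3TR$ blocks. Let $\J$ be the multiset of the matrices of the pieces. Then $|\J|\le4TR$ and $\opt(\J)\le2\OPT$.

Put $\kappa=\kappa_{2N}$. Every piece outside $\X$ has matrix at most $\kappa G$. In any given entry, fewer than $w$ members of $\X$ exceed $A$. Therefore $A_\J\le\kappa G$ as well.

\medskip\noindent\textbf{Step 3: Guessing a description of the pieces.}
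Choose $\eta\le1/10$ and $\theta$ such that Theorem~\ref{thm-stab} allows the pair $(4\eta,4\theta)$ for $n=4TR$ and $\delta=\zeta=\eps$. We may take $1/\eta$ and $\log(1/\theta)$ to be $(\log\log N)^{O(1)}$. Put $\theta'=\theta\kappa^{-w}$.

Divide the pieces outside $\X$ into \emph{classes}. A piece that is exceptional in $\J$ forms its own class. The others are classified by kind (single or block) and by their $(\eta,\theta)$-cell below $A_\J$. The number of classes is at most some $T'=(\log\log N)^{O(1)}$.

A \emph{window} is a product of closed intervals, one for each matrix entry, whose $(i,j)$ endpoints are $0$ or numbers $\theta'(1+\eta)^kG(i,j)\le4\kappa G(i,j)$ with $k\ge0$. There are $\plog N$ windows, and the algorithm knows them all.

Let $\underline P$ and $\overline P$ be the entrywise minimum and maximum of a class. Assign to the class the smallest window that contains all nonnegative matrices between $(1-\eta)\underline P-\theta'G$ and $(1+\eta)\overline P+\theta'G$. Its endpoints lie between $(1-\eta)^2\underline P-2\theta'G$ and $(1+\eta)^2\overline P+2\theta'G$. Both $\underline P$ and $\overline P$ are within $\eta P+\theta A_\J$ of any member $P$ of the class. So for each member $P$:
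\begin{align}
&\text{every }P'\ge0\text{ with }|P'-P|\le\eta P+\theta'G\text{ lies in the window;}\label{eq-in}\\
&\text{every }P'\text{ in the window has }|P'-P|\le4\eta P+2\theta A_\J+2\theta'G.\label{eq-out}
\end{align}

A \emph{guess} consists of a subset of $\X$ and at most $T'$ triples (kind, window, multiplicity), describing at most $TR$ singles and $3TR$ blocks. There are $2^{(\log\log N)^{O(1)}}$ guesses. The \emph{correct} guess records the members of $\X$ in $\pi^\circ$ and the classes above. The algorithm runs Steps 4--6 for every guess, and drops a guess if a step fails.

\medskip\noindent\textbf{Step 4: The supply available for blocks.}
A \emph{demand} is a set of entities with a required amount. Rado's theorem~\cite{ra} states that integer demands can be met by disjoint subsets with independent union if and only if, for every subfamily of the demands, the total amount is at most the rank of the union of the sets.

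The guess demands each guessed member of $\X$ once. For each triple of kind single, it demands the stated number of entities outside $\X$ with matrices in the window. Add a demand of amount $y_\tau\ge0$ for each type $\tau$ outside $\X$. Let $\Y$ be the set of real vectors $y$ for which all of Rado's inequalities hold. The step fails if $\Y$ is empty.

The set $\Y$ is convex and closed downward in the nonnegative orthant. It is obtained from a polymatroid by fixing some coordinates. Linear functions can thus be maximized over it in polynomial time, and for integer $y\in\Y$ the subsets can be found by matroid intersection~\cite{sc}. For a slot limit, both tasks are flow problems between demands and types, with $\plog N$ nodes and total flow at most $K$. They take $\plog N$ operations.

Compute $n_\tau=\max_{y\in\Y}y_\tau$. The types with $n_\tau\ge R$ form the alphabet, and letter $\tau$ has load $1/n_\tau$. Set the other coordinates to zero, and measure coordinate $\tau$ in units of $n_\tau$. Then $\Y$ lies in the unit cube and contains the unit vectors. Let $\ell(\beta)$ be the vector of letter counts of a word $\beta$ in these units. The load of $\beta$ is $\|\ell(\beta)\|_1$.

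For the correct guess, let $y^*$ consist of the counts $n^*_\tau$ of the frequent types, with zeros elsewhere. The entities of $\pi^*$ show that $y^*\in\Y$. In particular $n_\tau\ge n^*_\tau$ for frequent $\tau$. So the blocks $\beta^*_1,\dots,\beta^*_m$ of $\pi^\circ$ are words over the alphabet, each has load at most $1/R$, and
\begin{equation}\label{eq-slack}
\textstyle\sum_k\ell(\beta^*_k)\le(1-\sigma)y^*.
\end{equation}

\medskip\noindent\textbf{Step 5: Building the blocks.}
The guess asks for $m\le3TR$ blocks. A word is \emph{admissible} for block $k$ if its matrix lies in the window of that block and its load is at most $3/R$. We maintain admissible words $\beta_1,\dots,\beta_m$ and vectors $z_1,\dots,z_{TR}\in\Y/(TR)$. These are at most $4TR$ variables. Define
\[
p=\sum_k\ell(\beta_k)-(1-\sigma)\sum_lz_l,\qquad g=\max(p,0).
\]
We use Lemma~\ref{lem-word} with parameters $(\eta,\theta')$. For the correct guess and any prices, \eqref{eq-in} shows that its family contains, for every $k$, an admissible word that costs no more than $\beta^*_k$. Initialize the words from the family for zero prices, and set all $z_l=0$.

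If $\|g\|_1\le\sigma$, stop. In that case both $\sum_lz_l$ and $g/\sigma$ lie in $\Y$. Since $\sum_k\ell(\beta_k)\le(1-\sigma)\sum_lz_l+\sigma(g/\sigma)$, we have $\sum_k\ell(\beta_k)\in\Y$.

Otherwise $\|g\|_2^2>\sigma^2/T$. Compute the family for the prices $g\cdot\ell(\beta)$, and a maximizer of $g\cdot z$ over $\Y/(TR)$. Replace one word by an admissible word of the family, or one $z_l$ by the maximizer, choosing the replacement that lowers $g\cdot p$ the most.

Consider the correct guess. Setting all $\beta_k=\beta^*_k$ and all $z_l=y^*/(TR)$ would make $p\le0$, by \eqref{eq-slack}. This would lower $g\cdot p$ by at least $\|g\|_2^2$. For each variable, an available replacement does at least as well as this setting. Hence the change $\Delta$ that we make in $p$ has $g\cdot\Delta\le-\|g\|_2^2/(4TR)$. Also $\Delta$ is a difference of two nonnegative vectors of $\ell_1$-norm at most $3/R$, so $\|\Delta\|_2^2\le18/R^2$. Therefore
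\[
\|\max(p+\Delta,0)\|_2^2\le\|g+\Delta\|_2^2\le\|g\|_2^2-\frac{\sigma^2}{2T^2R}+\frac{18}{R^2}=\|g\|_2^2-\frac{18}{R^2}.
\]
Initially $\|g\|_2\le3m/R\le9T$. So the correct guess stops within $5T^2R^2$ rounds. We drop any guess that takes longer.

\medskip\noindent\textbf{Step 6: Ordering the pieces.}
For a surviving guess, Rado's theorem supplies distinct entities, with independent union, for all the singles and all the letters of the words. Let $\J'$ be the multiset of the matrices of these singles and words. Every sequence of its members is a feasible list. Apply Lemma~\ref{lem-small} to $\J'$, and keep the best result over all guesses.

For the correct guess, replace each piece $P_t$ of $\pi^\circ$ by its counterpart $P'_t$ in $\J'$. Members of $\X$ are unchanged. By \eqref{eq-out},
\[
|P'_t-P_t|\le4\eta P_t+4\theta B_t,\qquad B_t=\max(P_t,\,A_\J,\,\kappa^{-w}G).
\]
We claim that $Z_B(s,\top)\le2\OPT$. Take a simple skeleton. If none of its edges is weighted by $\kappa^{-w}G$, Lemma~\ref{lem-short}(b) bounds its weight by $\opt(\J)\le2\OPT$. Otherwise one edge carries the factor $\kappa^{-w}$. Each of the fewer than $w$ other edges is weighted by a distinct member of $\X$ or is bounded by $\kappa G$. The weight is then at most $\OPT$, by (S).

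Theorem~\ref{thm-stab} now gives $\opt(\J')\ge V(\pi^\circ)-4\eps\OPT\ge(1-8\eps)\OPT$. Lemma~\ref{lem-small} yields at least $(1-9\eps)\OPT$, and undoing the rounding of Step 1 leaves at least $(1-11\eps)\OPT$. By Section~\ref{sec-form}, the expected utility is at least $1-12\eps$ times the optimum.

\medskip\noindent\textbf{Running time.}
Once $A$ and $\X$ are chosen, Step 1 consists of binary searches and sorting, and takes $O(w^2N\log N)$ operations. For a slot limit, $A$ and $\X$ are found within the same bound. Steps 3--6 then work only with types and counts. Since $|\J'|\le\plog N$, they take $2^{(\log\log N)^{O(1)}}$ operations in total, which is at most $N$ for $N\ge N_0$. Expanding the words of the best guess, skipping empty subwords, takes $O(N\log N)$ operations. For a general matroid, the matroid computations add a fixed polynomial factor, and the choices in Step 1 add a factor $N^{O(w^3)}$. \qed

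\subsection{Proof of Theorem~\ref{thm-stab}}\label{app-stab}
Here constants depend only on $w$. Let $X_0,\dots,X_n$ be a Markov chain, not necessarily homogeneous, with $X_0$ fixed. For a function $Y$ of the trajectory put
\[
Y_t=\E[Y\mid X_0,\dots,X_t],\qquad\Lambda(Y)=\sum_t\E|Y_t-Y_{t-1}|.
\]
The functional $\Lambda$ is subadditive. For $Y\ge0$, each of its terms is at most $2\E Y$.

\medskip\noindent\textbf{Step 1: An additive bound.} \emph{Suppose each $X_t$ takes at most $w$ values, and $Y\in[0,1]$ is a function of $X_n$. Then for $\zeta\in(0,\frac12]$,}
\begin{equation}\label{eq-add}
\Lambda(Y)\le O(\log^{w-1}(n/\zeta))\,\E Y+\zeta .
\end{equation}

We use induction on $w$. For $w=1$ we have $\Lambda(Y)=0$. For $w>1$, add unreachable states so that all the transition matrices $P_t$ are $w\times w$. Generate the chain by random maps $\phi_t$, drawing each $\phi_t(a)$ independently from row $a$ of $P_t$. Let $\psi_t(a)$ be a most likely value of $\phi_t(a)$, and let $b_t=\max_a(1-P_t(a,\psi_t(a)))$.

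The map $\phi_t$ fails to be injective with probability at least $b_t/w^2$. If $\psi_t$ is not injective, two states collide with probability at least $1/w^2$. If $\psi_t$ is a bijection, there are $a\ne a'$ with $P_t(a,\psi_t(a'))\ge b_t/w$, and these collide with probability at least $b_t/w^2$.

Let $L=c_1\log(n/\zeta)$ with $c_1$ large. Cut time into intervals $I_1,\dots,I_r$ such that $\sum_{t\in I}b_t$ is at most $L+1$ in each, and at least $L$ in all but the last. For $k<r$, the composition of the maps in $I_k$ is injective with probability at most $e^{-L/w^2}$. Write $Y_-$ and $Y_+$ for the martingale at the start and the end of an interval $I$, and $\Delta_I=\E|Y_+-Y_-|$.

\emph{Within an interval.} Let $J_t$ indicate that $X_t\ne\psi_t(X_{t-1})$, and let $J=\sum_{t\in I}J_t$. Given the past, $Y_t-Y_{t-1}$ has mean zero and takes a single value when $J_t=0$. Hence
\begin{align*}
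\E|Y_t-Y_{t-1}|&\le2\E\big[|Y_t-Y_{t-1}|J_t\big]
\le2\E\big[(|Y_t-Y_-|+|Y_{t-1}-Y_-|)J_t\big]\\
&\le2\E\big[|Y_+-Y_-|(J_t+b_t)\big].
\end{align*}
The last step uses Jensen's inequality and the fact that, given the past, $J_t=1$ has probability at most $b_t$. The same fact gives $\E e^J\le e^{(e-1)(L+1)}$, so $\Pr[J>3(L+1)]\le e^{-L}$. Summing over $t$ and over the intervals,
\begin{equation}\label{eq-within}
\Lambda(Y)\le8(L+1)\sum_I\Delta_I+2ne^{-L}.
\end{equation}

\emph{Across intervals.} The last two intervals contribute at most $4\E Y$ to $\sum_I\Delta_I$. Call the intervals of one parity \emph{free}, and let $\mathcal H$ consist of the maps in all the others, the \emph{fixed} intervals. Put $\tilde Y_t=\E[Y\mid\phi_1,\dots,\phi_t,\mathcal H]$. For a free interval $I$, the variable $\tilde Y_-$ does not involve the maps in $I$. So the conditional expectation of $\tilde Y_+-\tilde Y_-$, given all maps up to the end of $I$, is $Y_+-Y_-$. Thus $\Delta_I\le\E|\tilde Y_+-\tilde Y_-|$.

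Except with probability $ne^{-L/w^2}$, no fixed interval $I_k$ with $k<r$ has an injective composition. Condition on such an $\mathcal H$. Regard each free $I_k$ with $k\le r-2$, together with $I_{k+1}$, as a single step. This is a Markov chain with a fixed start and at most $w-1$ values at each time. The martingale $\tilde Y$ is constant during fixed intervals, so its increments along this chain are the differences $\tilde Y_+-\tilde Y_-$.

Apply the induction hypothesis to the value of $\tilde Y$ at the end of this chain, with $\zeta'=\zeta/(32(L+1))$. That value lies in $[0,1]$ and has mean $\E[Y\mid\mathcal H]$. For the remaining $\mathcal H$, bound the sum of the increments by $n$. Averaging over $\mathcal H$ and adding the two parities,
\[
\sum_I\Delta_I\le O(\log^{w-2}(n/\zeta))\,\E Y+2\zeta'+2n^2e^{-L/w^2}.
\]
With \eqref{eq-within} and $c_1$ large, this proves \eqref{eq-add}.

\medskip\noindent\textbf{Step 2: A relative bound.} \emph{For the chain with matrices $P_t$ started at $i$, and $Y=\mathbf 1[X_n=j]$,}
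\begin{equation}\label{eq-rel}
\Lambda(Y)\le O(\log^{w}(n/\zeta))\,\E Y+\zeta Z_P(i,j).
\end{equation}

Write $Z=Z_P(i,j)$, $\kappa=\kappa_n$ and $\rho=\zeta/(4n^2w^2\kappa)$. A transition from $a$ to $b$ at time $t$ is \emph{rare} if $P_t(a,b)<\rho$. Split $Y=Y^{\infty}+\sum_\xi Y^\xi$. Here $Y^\infty$ covers the trajectories with at least $w$ rare transitions. The term $Y^\xi$ covers those whose set of rare transitions, with their times, is exactly $\xi$, where $|\xi|<w$. There are at most $(nw^2)^w$ sets $\xi$.

A trajectory counted by $Y^\infty$ contains a simple skeleton and a rare transition outside it. A union bound gives $\E Y^\infty\le\kappa Z\cdot nw^2\rho$. Hence $\Lambda(Y^\infty)\le2n\E Y^\infty\le\zeta Z/2$.

Fix $\xi$ with $\E Y^\xi>0$. Its transitions divide time into at most $w$ gaps, possibly empty, with prescribed end states. Let $q_l>0$ be the probability of crossing gap $l$ between these states without a rare transition. Then $\E Y^\xi$ is the product of the $q_l$ and the rare entries.

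The steps of $\xi$ contribute at most $2w\E Y^\xi$ to $\Lambda(Y^\xi)$. Gap $l$ contributes $(\E Y^\xi/q_l)\Lambda_l$, where $\Lambda_l$ is the variation of the indicator of crossing it. Redirect the rare transitions to one new absorbing state. Then \eqref{eq-add} gives
\[
\Lambda_l\le O(\log^w(n/\zeta''))\,q_l+\zeta''\qquad\text{for any }\zeta''\in(0,\tfrac12].
\]
Let $Z_l$ be the largest weight of a skeleton across gap $l$. Lemma~\ref{lem-short}(a) gives $q_l\le\kappa Z_l$. Since $q_l>0$, some simple skeleton uses no rare transition, so $Z_l\ge\rho^w$. The product of the $Z_l$ and the rare entries is at most $Z$. Together these give $\E Y^\xi/q_l\le\kappa^w\rho^{-w}Z$.

Choose $\zeta''=\zeta\rho^w/(2w\kappa^w(nw^2)^w)$, so that $\log(n/\zeta'')=O(\log(n/\zeta))$. Summing over $l$ and $\xi$, and using $\sum_\xi\E Y^\xi\le\E Y$, proves \eqref{eq-rel}.

\medskip\noindent\textbf{Step 3: Interpolation.}
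For $\nu\in[0,1]$ let $P^\nu_t=(1-\nu)P_t+\nu P'_t$. Then $P^\nu_t\le3B_t$, so $Z_{P^\nu}\le3^wZ_B$. As $\eta\le\frac12$, we also have $P_t\le2(P^\nu_t+\theta B_t)$. Hence $|P'_t-P_t|\le2\eta P^\nu_t+2\theta B_t$.

Fix $i,j$. Write $Z=Z_B(i,j)$, and let $F(\nu)$ be the $(i,j)$ entry of the product of the $P^\nu_t$. Let $x_t$ be row $i$ of the product of the first $t$ factors, and $v_t$ column $j$ of the product of the rest. The rows of $P'_t-P_t$ sum to zero, so
\[
F'(\nu)=\sum_{t,a,b}x_{t-1}(a)\,(P'_t-P_t)(a,b)\,\big(v_t(b)-v_{t-1}(a)\big).
\]
Take absolute values and use the bound on $|P'_t-P_t|$. The terms with $2\eta P^\nu_t$ add up to $2\eta\Lambda(Y)$, for the chain $P^\nu$ and $Y$ as in Step 2. For the other terms, Lemma~\ref{lem-short}(a) bounds both $x_{t-1}(a)B_t(a,b)v_t(b)$ and $x_{t-1}(a)v_{t-1}(a)$ by $9^w\kappa^2Z$. So by \eqref{eq-rel},
\[
|F'|\le O(\eta\log^w(n/\zeta))\,F+\big(2\eta\,3^w\zeta+4\theta nw^29^w\kappa^2\big)Z\le\frac\delta2F+\frac\zeta2Z,
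\]
once $c$ is large enough. Gr\"onwall's inequality gives
\[
|F(1)-F(0)|\le(e^{\delta/2}-1)F(0)+e^{\delta/2}\zeta Z/2\le\delta F(0)+\zeta Z.
\]
This is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm-hard}}\label{app-hard}
(a) We reduce from 3-Partition, which is strongly NP-hard~\cite{gj}. We are given $3k$ integers $a_e\in(b/4,b/2)$ with sum $S=kb$, and ask whether they split into $k$ groups of sum $b$. Put $\xi=S^{-3}$. The user starts in state 1. Create an ad for each integer, and $k-1$ dividers:
\[
\text{ad: }\ Q_e=\begin{pmatrix}1-\xi a_e&\xi a_e\\0&1\end{pmatrix},\ u_e=\binom{\xi a_e}{0};\qquad
\text{divider: }\ Q=\begin{pmatrix}1&0\\1&0\end{pmatrix},\ u=0.
\]
In a ranking of all the entities, the dividers split the ads into $k$ groups, possibly empty, with sums $S_1,\dots,S_k$. A group yields $1-\prod_e(1-\xi a_e)$. By the Bonferroni inequalities,
\[
E(U)=\xi S-\frac{\xi^2}2\Big(\sum_lS_l^2-\sum_ea_e^2\Big)+r,\qquad0\le r\le\frac{\xi^3S^3}6=\frac{\xi^2}6 .
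\]
The sum $\sum_lS_l^2$ equals $kb^2$ if all $S_l=b$, and is at least $kb^2+2$ otherwise. So the two cases are separated by a gap of at least $5\xi^2/6$, at a known threshold. Since $E(U)\le\xi S$, an approximation with $\eps=1/(2S^4)$ decides the instance. All numerators and denominators are polynomial in $S$, and both claims follow.

(b) Given a graph on $N$ vertices, create a state and an entity for each vertex, and let $\alpha$ be uniform. Let $Q_e$ be diagonal, with zeros at the neighbors of $e$ and ones elsewhere. Let $u_e$ be the indicator of state $e$. Then $N\cdot E(U)$ is the number of listed vertices that have no neighbor above them. These vertices form an independent set, and any independent set can be placed first. So the optimum is the independence number divided by $N$, and approximating it within $N^{1-\delta}$ is NP-hard~\cite{zu}. \qed

\end{document}
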